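# The Regularization Threshold of Sparse Reduced-Rank Regression with a Full-Rank Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Delmas and Obozinski (2019) proved that Sparse Reduced-Rank Regression satisfies a proximal Polyak-Łojasiewicz (PŁ) inequality near its optima when the regularization parameter $\lambda$ is below an unspecified bound. We determine how large this bound can be in the worst case over the responses. For a design $X$ with $p$ linearly independent columns and a rank $r<p$, let $\lambda_c$ be the $r$-th singular value gap of the least squares fit multiplied by $\min_u\|Xu\|_2/\|u\|_1$. For $\lambda<\lambda_c$, we prove that the solution is unique, that the objective grows quadratically away from it, and that the PŁ inequality holds on an explicit sublevel set. For every such design and rank, uniqueness or quadratic growth fails for some responses with $\lambda<\frac{p}{p-r}\lambda_c$. In rank one, the PŁ inequality can fail with $\lambda/\lambda_c$ arbitrarily close to 1. Finally, for orthonormal designs, fixed rank, and singular values bounded by a constant times the gap, $\lambda_c$ is a computational threshold. Polynomially many proximal gradient steps solve the problem when $\lambda\le(1-1/p)\lambda_c$, and it is NP-hard when $\lambda$ may reach $(1+p^{-1/2+\varepsilon})\lambda_c$.

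## 1 Introduction

A rank constraint and a sparsity penalty are each easy to handle in least squares regression. The first calls for a singular value decomposition and the second for convex optimization. Sparse Reduced-Rank Regression (SRRR) uses both. Given $X\in\mathbb R^{n,p}$, $Y\in\mathbb R^{n,k}$ and $\lambda\ge0$, it is the problem

$$\min_{W\in\mathbb R^{p,k}:\ \operatorname{rank}(W)\le r}\ \mathcal L(W):=\frac12\|Y-XW\|_F^2+\lambda\|W\|_{1,2},\tag{1}$$

where $\|W\|_{1,2}$ is the sum of the Euclidean norms of the rows of $W$.

Dubois et al. (2019) showed that the favorable geometry of the case $\lambda=0$ survives for $\lambda$ below some $\bar\lambda>0$. They deduced a proximal PŁ inequality, and hence local linear convergence of proximal gradient descent. Their $\bar\lambda$ comes from a continuity argument and their statements give no value for it. One therefore cannot tell whether a given instance is covered, or how much a better proof could cover.

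In this paper, we answer both questions. As they do, we assume that $X^TX$ is invertible. Let $s_1\ge s_2\ge\dots$ be the singular values of $(X^TX)^{-1/2}X^TY$, and set

$$\lambda_c:=\phi_X\,(s_r-s_{r+1}),\qquad \phi_X:=\min_{u\ne0}\frac{\|Xu\|_2}{\|u\|_1}.\tag{2}$$

For every $\lambda<\lambda_c$, we prove uniqueness and global quadratic growth (Theorem 4) and a proximal PŁ inequality with explicit constants (Theorem 5). We also bound the number of warm-started proximal gradient steps needed to approach the global minimum (Corollary 6).

We then show that this range can hardly be enlarged. For every design, quadratic growth around a unique solution can be lost before $\frac p{p-r}\lambda_c$ (Theorem 7). In rank one or for orthonormal designs, we construct explicit instances just above $\lambda_c$ where the PŁ inequality fails and alternating minimization converges sublinearly (Theorem 8). For orthonormal designs, the problem is NP-hard at $(1+o(1))\lambda_c$ (Theorem 9), so the obstacle is not specific to these algorithms.

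Section 2 reviews related work and Section 3 sets up the problem. Section 4 treats $\lambda<\lambda_c$. Sections 5 and 6 give the counterexamples and the hardness result. All proofs are in the appendices.

## 2 Related Work

Bunea et al. (2012) and Chen and Huang (2012) studied Problem (1) and solved it by alternating minimization. The closest work to ours is Dubois et al. (2019). We use their formulation and the proximal PŁ framework that they adapted from Karimi et al. (2016) and Csiba and Richtárik (2017). Under statistical models, Chen and Wainwright (2015) and Yu et al. (2020) proved that related methods converge linearly up to the statistical error. Our results are deterministic and concern the exact minimizer.

Grussler et al. (2018, Proposition 3) showed that low-rank approximation with an added convex term has a unique solution if the data matrix, shifted by a dual solution, keeps a singular value gap. Combined with Weyl's inequality, this gives uniqueness in Problem (1) for $\lambda<\lambda_c/2$. We reach $\lambda_c$ by a different route, which uses the orthogonal invariance of the penalty. Gap conditions also appear for nonlinear eigenvector problems (Cai et al., 2018) and for regularized problems on the Grassmann manifold (Liang and Zhai, 2026). Our subspace estimates are in the spirit of the $\sin2\theta$ theorem of Davis and Kahan (1970).

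For orthonormal designs in rank one, alternating minimization is the generalized power method of Journée et al. (2010). Shams Solari (2026) obtained local linear rates for methods of this type at nondegenerate optima. Łojasiewicz exponents worse than $1/2$ are known for factorized problems (Josz and Ouyang, 2026) and for piecewise quadratic functions on the sphere (Chen et al., 2026). Cardinality-constrained sparse PCA is known to be NP-hard (see Magdon-Ismail, 2017). To our knowledge, no earlier result locates the penalty level at which degeneracy or hardness begins in SRRR. Our reduction uses the theorem of Motzkin and Straus (1965) and the idea of Murty and Kabadi (1987) of encoding copositivity as optimality at a corner.

## 3 Formulation and algorithms

### 3.1 The objective

Throughout, $1\le r<\min(p,k)$ and $\Sigma:=X^TX$ is invertible, with extreme eigenvalues $\nu_X\le L_X$. We have $\phi_X\ge\sqrt{\nu_X/p}$, with equality when $\Sigma=I_p$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the trace norm and $\mathcal O_r$ for the orthogonal group. A *frame* is a matrix $V\in\mathbb R^{k,r}$ with $V^TV=I_r$.

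Write $W=UV^T$ with $V$ a frame, and set

$$Z:=\Sigma^{1/2}U,\qquad M:=\Sigma^{-1/2}X^TY,\qquad h(Z):=\lambda\|\Sigma^{-1/2}Z\|_{1,2}.$$

Then $\mathcal L(W)-\frac12\|Y\|_F^2$ equals

$$H(Z,V):=\tfrac12\|Z\|_F^2-\langle Z,MV\rangle+h(Z).$$

Minimizing over $V$ gives the objective of Dubois et al. (2019),

$$F^\lambda(U):=f(U)+\lambda\|U\|_{1,2},\qquad f(U):=\tfrac12\|XU\|_F^2-\|Y^TXU\|_*,$$

whose minimum we denote by $F^{\lambda,*}$. Minimizing over $Z$ instead is a group-Lasso problem. We denote its unique solution by $Z(V)$ and its value by $\Phi(V)$.

We call an instance *regular* if there are $U^*$ and $\mu>0$ such that

$$F^\lambda(U)-F^\lambda(U^*)\ge\frac\mu2\min_{R\in\mathcal O_r}\|U-U^*R\|_F^2\quad\text{for all }U.$$

For $\lambda<\bar\lambda$, Corollary 6 of Dubois et al. (2019) covers a sublevel set around the optima by rotations of one convex set on which $F^\lambda$ is strongly convex. Since $F^\lambda$ grows quadratically at infinity, this implies regularity. An instance that is not regular therefore has $\bar\lambda\le\lambda$.

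### 3.2 Algorithms

*Alternating minimization* minimizes $H$ exactly in $Z$ and in $V$ in turn.

To define *proximal gradient descent*, let $V$ be any frame minimizing $H(\Sigma^{1/2}U,\cdot)$ and put $\nabla f(U):=\Sigma U-X^TYV$. A step of size $t$ moves $U$ to the minimizer of

$$\tilde F_{t,U}(U'):=f(U)+\langle\nabla f(U),U'-U\rangle+\tfrac1{2t}\|U'-U\|_F^2+\lambda\|U'\|_{1,2}.$$

Let $\gamma_t(U):=\frac1t\big(F^\lambda(U)-\min\tilde F_{t,U}\big)$. For $t\le1/L_X$ we have $\tilde F_{t,U}\ge F^\lambda$, so the step lowers $F^\lambda$ by at least $t\gamma_t(U)$. The *proximal PŁ inequality* holds on a set if $\gamma_t$ is at least a positive multiple of $F^\lambda-F^{\lambda,*}$ there. When $\Sigma=I_p$ and $t=1$, the two algorithms coincide.

## 4 Convergence analysis below the threshold

In this section we assume that $\lambda<\lambda_c$. We also assume that $s_{r+1}>0$. Otherwise the rank constraint is inactive, and Appendix A.8 covers that case. Set

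$$\alpha:=s_r,\quad\beta:=s_{r+1},\quad\Lambda:=\lambda/\phi_X,\quad\sigma:=\alpha-\Lambda,\quad\delta:=\alpha-\beta-\Lambda.$$

Thus $\delta=(s_r-s_{r+1})(1-\lambda/\lambda_c)>0$.

### 4.1 An invariant set of subspaces

In bases of singular vectors, $M=\operatorname{diag}(M_1,M_2)$, where $M_1\in\mathbb R^{r,r}$ has singular values at least $\alpha$ and $\|M_2\|\le\beta$. We split vectors of $\mathbb R^k$ and $\mathbb R^p$ accordingly, as $v=(v_1,v_2)$. Let $\tau:=\sqrt{\beta/\alpha}$, and let $\mathcal R$ be the set of $r$-dimensional subspaces of $\mathbb R^k$ contained in the cone

$$\mathcal K:=\{v:\ |v_2|\le\tau|v_1|\}.$$

These subspaces are the graphs of the linear maps of norm at most $\tau$, so $\mathcal R$ is compact and connected. Since $\Phi(V)$ depends only on the range of $V$, we identify a frame with its range when convenient. One round of alternating minimization sends $V$ to $T(V):=\operatorname{range}(M^TZ(V))$.

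**Lemma 1.** *The map $T$ is continuous from $\mathcal R$ to $\mathcal R$. For $V\in\mathcal R$, every nonzero vector of $T(V)$ is interior to $\mathcal K$, and $\Phi(T(V))<\Phi(V)$ unless $T(V)=V$.*

The next lemma shows that no fixed point in $\mathcal R$ is degenerate.

**Lemma 2.** *Let $V\in\mathcal R$ be a fixed point of $T$. Put $Z=Z(V)$, $\Theta=Z^TMV$ and $N=M(I-VV^T)$. Then $\Theta$ is symmetric, $M^TZ=V\Theta$, and*

$$\Theta\succeq\alpha\sigma I,\qquad\|N\|^2\le\beta(\beta+\Lambda),\qquad Z^TZ\succeq\sigma^2I.$$

The curvature of $\Phi$ at $V$ is at least the difference of the first two bounds. This difference is $(\alpha+\beta)\delta$, which vanishes exactly at $\lambda=\lambda_c$. It remains to exclude better points outside $\mathcal R$, which we do by modifying one column at a time.

**Lemma 3.** *Every global minimizer $(Z,V)$ of $H$ has $V\in\mathcal R$.*

### 4.2 Uniqueness and quadratic growth

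Every fixed point in $\mathcal R$ is attracting and $\mathcal R$ is connected, so there is only one. Applying this fact to a family of perturbed data matrices makes it quantitative.

**Theorem 4.** *If $\lambda<\lambda_c$, Problem (1) has a unique solution $W^*$, and every $W$ of rank at most $r$ satisfies*

$$\mathcal L(W)-\mathcal L(W^*)\ge\frac12\Big(1-\frac{s_{r+1}}{s_r-\Lambda}\Big)\|X(W-W^*)\|_F^2.\tag{3}$$

*The instance is regular. Alternating minimization started from the top $r$ right singular vectors of $M$ converges to $W^*$.*

### 4.3 The Polyak-Łojasiewicz inequality and convergence rates

Define

$$\kappa:=1-\frac{s_{r+1}(s_{r+1}+\Lambda)}{s_r(s_r-\Lambda)}=\frac{(\alpha+\beta)\delta}{\alpha\sigma}\ \ge\ \frac\delta\sigma.$$

**Theorem 5.** *Let $\lambda<\lambda_c$, $\eta\in(0,1)$ and $\mu=(1-\eta)\kappa\nu_X$. If $F^\lambda(U)-F^{\lambda,*}\le\eta^2\delta^3/(32s_r)$, then for all $t>0$,*

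$$\gamma_t(U)\ge\min(1/t,\mu)\,\big[F^\lambda(U)-F^{\lambda,*}\big].$$

As $\lambda\to0$, $\kappa\nu_X$ tends to the constant $\nu_X(1-s_{r+1}^2/s_r^2)$ of Dubois et al. (2019). Because the sublevel set is explicit, we can follow the regularization path from the closed form solution at $\lambda=0$.

**Corollary 6.** *Let $\lambda<\lambda_c$, $J=\lceil512\,r(s_1/\delta)^3\rceil$ and $K=\lceil2L_X/(\kappa\nu_X)\rceil$. Start from a minimizer of $F^0$. For $j=1,\dots,J$, take $K$ proximal gradient steps of size $1/L_X$ on $F^{j\lambda/J}$. After $\ell K$ further steps on $F^\lambda$, the iterate satisfies $F^\lambda(U)-F^{\lambda,*}\le2^{-\ell}\delta^2$.*

The number of steps is thus polynomial in $r$, $L_X/\nu_X$, $s_1/\delta$ and the number of digits of accuracy. The starting point matters for every small $\lambda>0$. For instance, if $X=I_2$, $Y=\operatorname{diag}(2,1)$, $r=1$ and $0<\lambda<1$, then $(0,1-\lambda)$ is a strict local minimizer of $F^\lambda$ that is not global.

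## 5 Counterexamples above the threshold

### 5.1 Loss of regularity for every design

The quantity $\phi_X$ could be suspected of being pessimistic for some designs. It is not, as long as $r$ is small compared with $p$.

**Theorem 7.** *Let $X$ have full column rank, let $1\le r<p$ and $\lambda>0$. There is $Y\in\mathbb R^{n,r+1}$ such that the $s_i$ are distinct, $\lambda<\frac p{p-r}\lambda_c$, and the instance is not regular.*

In other words, for each design, the largest constant $C$ such that $\lambda<C(s_r-s_{r+1})$ guarantees regularity lies between $\phi_X$ and $\frac p{p-r}\phi_X$.

### 5.2 Sublinear convergence

Theorem 7 does not say whether uniqueness or quadratic growth is lost. In two cases, an explicit construction keeps uniqueness and destroys the linear rate.

**Theorem 8.** *Let $X$ have full column rank, let $1\le r<p$ and $\lambda>0$. Assume that $r=1$ or $X^TX=I_p$. There is $Y\in\mathbb R^{n,r+1}$ with $\lambda\le(1-r/p)^{-1/2}\lambda_c$ and the following properties.*

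1. *Problem (1) has a unique solution.*
2. *There are points $U_\theta$ that tend to a minimizer as $\theta\downarrow0$, with $F^\lambda(U_\theta)-F^{\lambda,*}\asymp\theta^3$ and $\sup_{t>0}\gamma_t(U_\theta)=O(\theta^4)$. Hence the proximal PŁ inequality fails in every neighborhood of the optima.*
3. *Started at $U_\theta$ with $\theta>0$ small, alternating minimization has an optimality gap of exact order $j^{-3}$ after $j$ rounds. If $X^TX=I_p$, so does proximal gradient descent with step 1.*

*If $r=1$, $Y$ can be chosen so that $\lambda/\lambda_c$ is arbitrarily close to 1.*

In rank one, the constant $\phi_X$ in (2) is therefore optimal for every design.

## 6 Hardness above the threshold

**Theorem 9.** *Fix $r\ge1$ and $\varepsilon>0$. It is NP-hard to approximate the optimal value of Problem (1) within an additive error $1/p$, even on rational instances with*

$$X=I_p,\qquad s_1\le3,\qquad s_r-s_{r+1}\ge\tfrac12,\qquad\lambda\le(1+p^{-1/2+\varepsilon})\lambda_c.$$

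If the last condition is replaced by $\lambda\le(1-1/p)\lambda_c$, then $\delta\ge1/(2p)$, and Corollary 6 reaches this accuracy in a number of steps polynomial in $p$.

The reduction places a small hard instance below a dense leading component. The penalty shrinks the dense component at nearly the largest possible rate. Just above $\lambda_c$, it has shrunk enough for the hard instance to determine the optimum.

## Conclusion

For designs of full column rank, the PŁ inequality of Dubois et al. (2019) extends to all $\lambda<\phi_X(s_r-s_{r+1})$, with explicit constants and with global guarantees from a suitable start. As a condition for regularity in terms of the design and the gap, this range is optimal in rank one, and optimal up to the factor $p/(p-r)$ in general. For orthonormal designs, it is also asymptotically where NP-hardness begins.

The threshold is a worst case over the responses, and particular data may behave well far beyond it. We have not shown that convexity on the specific cones of Dubois et al. (2019) persists up to $\lambda_c$. The exact constant for $r\ge2$, and an analogue for $p>n$, remain open.

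## A Proofs for Section 4

### A.1 Preliminaries

The function $h$ is a seminorm, and it is invariant under right multiplication by orthogonal matrices. By the definition of $\phi_X$, we have $h(zw^T)\le\Lambda|z||w|$. Hence $h(Z)\le\Lambda\|Z\|_*$.

A subgradient $G\in\partial h(Z)$ satisfies $\langle G,\cdot\rangle\le h$, with equality at $Z$. Testing this on rank-one matrices bounds $\|G\|$. Testing it on $ZR$ for $R\in\mathcal O_r$ gives $\|Z^TG\|_*=\operatorname{tr}(Z^TG)$. Therefore

$$\|G\|\le\Lambda\quad\text{and}\quad Z^TG\text{ is symmetric positive semidefinite}.\tag{4}$$

The matrix $Z(V)$ is the image of $MV$ under the proximal map of $h$, which is 1-Lipschitz. Moreover $MV-Z(V)\in\partial h(Z(V))$, which gives $\Phi(V)=-\frac12\|Z(V)\|_F^2$.

Given two frames $V,V'$, we can rotate $V'$ so that $C:=V^TV'$ is symmetric positive semidefinite. Let $E:=(I-VV^T)V'$. Then $V'=VC+E$ and $E^TE=I-C^2$, so

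$$\tfrac12E^TE\preceq I-C\preceq E^TE,\qquad\|V'-V\|_F^2\le2\|E\|_F^2.$$

The number $\|E\|_F$ is the chordal distance between the two ranges. Let $N_V:=M(I-VV^T)$. For any $Z'$, and any $Z$ with $Z^TN_V=0$, expanding $\langle Z',M(V-V')\rangle$ gives

$$H(Z',V')=H(Z',V)+\operatorname{tr}\big(Z'^TMV(I-C)\big)-\langle Z'-Z,N_VE\rangle.\tag{5}$$

### A.2 Proof of Lemma 1

Let $w\ne0$, $v=Vw$, $z=Z(V)w$ and $b=Mv-z$. By (4), $|b|\le\Lambda|v|\le\Lambda\sqrt{1+\tau^2}\,|v_1|$. Since $\alpha-\tau^2\beta=(1+\tau^2)(\alpha-\beta)$,

$$|z_1|-\tau|z_2|\ge\alpha|v_1|-\tau\beta|v_2|-\sqrt{1+\tau^2}\,|b|\ge(1+\tau^2)\delta|v_1|>0.\tag{6}$$

Using $\beta/\tau=\tau\alpha$, we get

$$|M_2^Tz_2|\le\beta|z_2|<\tau\alpha|z_1|\le\tau|M_1^Tz_1|.$$

So $M^TZ(V)$ has rank $r$, and the nonzero vectors of its range are interior to $\mathcal K$. Continuity of $T$ follows. Because the rank is $r$, the polar factor of $M^TZ(V)$ is the unique minimizer of $H(Z(V),\cdot)$ over frames. This gives the strict decrease. ∎

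### A.3 Proof of Lemma 2

Let $G=MV-Z$. By (4) and (6), $\Theta=Z^TZ+Z^TG$ is symmetric positive definite. Since $T(V)=V$, we have $M^TZ=V\Theta$ and $Z^TN=0$.

Put $\chi(v):=|v_1|^2/\alpha-|v_2|^2/\beta$. We claim that

$$|v|=1,\quad\theta>0,\quad M^Tz=\theta v,\quad|Mv-z|\le\Lambda\quad\Longrightarrow\quad(\theta-\alpha\beta)\chi(v)\ge\delta.\tag{7}$$

Indeed, $|z_1|\le\theta|v_1|/\alpha$ and $|z_2|\ge\theta|v_2|/\beta$. With $b=Mv-z$, it follows that

$$\Lambda\ge|b_1||v_1|+|b_2||v_2|\ge\Big(\alpha-\frac\theta\alpha\Big)|v_1|^2+\Big(\frac\theta\beta-\beta\Big)|v_2|^2=\alpha-\beta-(\theta-\alpha\beta)\chi(v).$$

The same implication holds with $M$ and $M^T$ exchanged.

Let $w$ be a unit eigenvector of $\Theta$ with eigenvalue $\theta$. Apply (7) to $v=Vw$ and $z=Zw$. As $v\in\mathcal K$, we have $0\le\chi(v)\le1/\alpha$. Hence $\theta\ge\alpha\beta+\alpha\delta=\alpha\sigma$.

Next, assume $N\neq0$. Let $y$ be a top unit left singular vector of $N$, and let $\theta=\|N\|^2$ and $x=N^Ty$. Then $Z^Ty=0$, $Mx=\theta y$ and $M^Ty-x=VG^Ty$. The transposed form of (7) gives $(\theta-\alpha\beta)\chi(y)\ge\delta$.

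By (6), the range of $Z$ contains a vector $z$ with $z_1=y_1$ and $\tau|z_2|\le|y_1|$. From $\langle y,z\rangle=0$ we get $\tau|y_1|\le|y_2|$, so $-1/\beta\le\chi(y)\le0$. Hence $\theta\le\alpha\beta-\beta\delta=\beta(\beta+\Lambda)$.

Finally, every unit vector $w$ satisfies $|Zw|(|Zw|+\Lambda)\ge w^T\Theta w\ge\sigma(\sigma+\Lambda)$. So $|Zw|\ge\sigma$. ∎

### A.4 Proof of Lemma 3

Let $V_1,V_2$ be the two row blocks of $V$. Rotate $(Z,V)$ so that $V_1^TV_1$ is diagonal. Then $V_2^TV_2$ is diagonal too, and it suffices to show that each column $v$ of $V$ is in $\mathcal K$. We may assume $v_2\ne0$.

*Reduction to one column.* Let $z$ be the matching column of $Z$. Let $\tilde h$ be $h$ as a function of that column alone. It is convex, even and $\Lambda$-Lipschitz.

Choose a unit vector $a\in\mathbb R^r$ orthogonal to the other columns of $V_1$, with $v_1\in\mathbb Ra$. Let $b=v_2/|v_2|$. The plane spanned by $(a,0)$ and $(0,b)$ contains $v$ and is orthogonal to the other columns of $V$. So $v$ maximizes $\langle z,M\,\cdot\rangle$ over the unit vectors of this plane, and $z$ minimizes

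$$\psi(y):=\tfrac12|y|^2-m(y)+\tilde h(y),\qquad m(y):=\big(\langle y_1,M_1a\rangle^2+\langle y_2,M_2b\rangle^2\big)^{1/2}.$$

Let $A=|M_1a|\ge\alpha$ and $e=(M_1a/A,0)$. We have $\psi((A-\Lambda)e)\le\tilde h(0)-\frac12(A-\Lambda)^2<\min\tilde h$. Hence $m(z)>0$.

Write $z=\rho(ce+se_\perp)$, with $\rho>0$, $c^2+s^2=1$ and $e_\perp$ a unit vector orthogonal to $e$. On the span of these two vectors, $m(xe+x'e_\perp)^2=A^2x^2+B^2x'^2$ for some $B\in[0,\beta]$. With $\omega=(A^2c^2+B^2s^2)^{1/2}>0$, optimality of $v$ gives

$$|v_1|=A|c|/\omega,\qquad|v_2|=B|s|/\omega.$$

*A competitor.* We use Fagnano's classical pairing of points on an ellipse. Set

$$z'=\frac\rho\omega(Bs\,e+Ac\,e_\perp),\qquad D=\frac\rho\omega(Bs^2-Ac^2).$$

Then $|z'|=|z|$ and $m(z')-m(z)=\rho(AB-\omega^2)/\omega=(A-B)D$.

The distance from $z'$ to the line $\mathbb Rz$ is $|D|$. The projection of $z'$ on this line lies in the segment $[-z,z]$, on which $\tilde h\le\tilde h(z)$. Therefore

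$$0\le\psi(z')-\psi(z)\le\Lambda|D|-(A-B)D.$$

Since $A-B>\Lambda$, this forces $D\le0$. Hence $|v_2|^2\le(B/A)|v_1|^2\le\tau^2|v_1|^2$. ∎

### A.5 Proof of Theorem 4

*Fixed points are isolated strict minimizers.* Let $V\in\mathcal R$ be a fixed point. Apply (5) with $Z=Z(V)$ and $Z'=Z(V')$. Strong convexity gives $H(Z',V)\ge\Phi(V)+\frac12\|Z'-Z\|_F^2$. Also $\|Z'-Z\|_F\le\sqrt2s_1\|E\|_F$. By Lemma 2,

$$\Phi(V')-\Phi(V)\ge\tfrac12\big(\alpha\sigma-\|N_V\|^2\big)\|E\|_F^2-\sqrt2s_1^2\|E\|_F^3\ge\tfrac12(\alpha+\beta)\delta\|E\|_F^2-\sqrt2s_1^2\|E\|_F^3.$$

So $V$ is the strict minimizer of $\Phi$ on a closed ball $\mathcal B$ of $\mathcal R$ centered at $V$, whose radius does not depend on $V$. This ball contains no other fixed point, since each of the two would have a smaller value than the other.

*There is exactly one fixed point in $\mathcal R$.* By Lemma 1 and continuity, every accumulation point of an orbit of $T$ in $\mathcal R$ is a fixed point.

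For a fixed point $V$, the neighborhoods $\mathcal N_\epsilon=\{V'\in\mathcal B:\Phi(V')<\Phi(V)+\epsilon\}$ shrink to $V$ as $\epsilon\downarrow0$. For small $\epsilon$, continuity gives $T(\mathcal N_\epsilon)\subset\mathcal B$, and descent then gives $T(\mathcal N_\epsilon)\subset\mathcal N_\epsilon$. So an orbit that enters $\mathcal N_\epsilon$ converges to $V$.

By compactness, every orbit enters such a neighborhood. The basins of the fixed points are thus disjoint, non-empty open sets that cover $\mathcal R$. As $\mathcal R$ is connected, there is exactly one fixed point $V^*$, and every orbit in $\mathcal R$ converges to it.

A global minimizer of $H$ exists by coercivity. By Lemmas 3 and 1, its frame is a fixed point in $\mathcal R$. So $W^*$ is unique, with $\Sigma^{1/2}W^*=B^*:=Z^*V^{*T}$ and $Z^*=Z(V^*)$. The top right singular subspace of $M$ belongs to $\mathcal R$, which proves the claim on alternating minimization.

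*Quadratic growth.* Let $N=N_{V^*}$ and $G=MV^*-Z^*$. For $0\le t<\delta/\beta$, consider the data matrix

$$M^{(t)}:=M+tN=M\big(I+t(I-V^*V^{*T})\big).$$

Its $i$-th singular value lies in $[s_i,(1+t)s_i]$. Its gap therefore exceeds $\Lambda$, and all the above applies to it. Since $NV^*=0$ and $N^TZ^*=0$, the frame $V^*$ is a fixed point for every $t$, with the same $Z^*$.

The cone $\mathcal K$ of $M^{(t)}$ varies continuously with $t$. The set of $t$ for which it contains the range of $V^*$ is therefore closed. It is also open, by the interior property in Lemma 1, and it contains 0. So $(Z^*,V^*)$ is optimal for all $t\in[0,\delta/\beta)$.

Let $B=\Sigma^{1/2}W$ and $\mathcal E=\mathcal L(W)-\mathcal L(W^*)$. As $\langle N,B^*\rangle=0$, optimality for $M^{(t)}$ reads $\mathcal E\ge t\langle N,B\rangle$.

On the other hand, $M=B^*+GV^{*T}+N$. Moreover $h(B)\ge h(BV^*)\ge\langle GV^{*T},B\rangle$, with equality at $B^*$. Hence

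$$\mathcal E\ge\tfrac12\|B-B^*\|_F^2-\langle N,B\rangle.$$

The two inequalities give $(1+t)\mathcal E\ge\frac t2\|B-B^*\|_F^2$. Letting $t\uparrow\delta/\beta$ yields (3), because $\delta/(\beta+\delta)=\delta/\sigma=1-\beta/\sigma$.

Finally, $\langle ZV^T,B^*\rangle\le\|Z^TZ^*\|_*$ implies $\min_R\|Z-Z^*R\|_F\le\|ZV^T-B^*\|_F$. So the instance is regular with $\mu=\nu_X\delta/\sigma$. ∎

### A.6 Proof of Theorem 5

Let $Z=\Sigma^{1/2}U$, and let $V$ be the frame that defines $\nabla f(U)$. Optimality of $V$ gives $Z^TN_V=0$. Rotate $(Z^*,V^*)$ so that $C=V^TV^*\succeq0$, and let $E=(I-VV^T)V^*$. The matrices $G$, $N$ and $\Theta$ refer to $(Z^*,V^*)$. Set

$$d=\|ZV^T-B^*\|_F,\qquad x=d\sqrt{\alpha/\sigma^3}.$$

By (3) and the assumption on $U$, we have $d^2\le\eta^2\sigma\delta^2/(16\alpha)$. Thus $x\le\eta\delta/(4\sigma)\le\eta\kappa/4$.

Since $Z^*E^T=(B^*-ZV^T)(I-VV^T)$, we have $\|Z^*E^T\|_F\le d$. Lemma 2 then gives $\|E\|_F\le d/\sigma\le x$. From $N_V=(Z^*+G)E^T+N(I-VV^T)$ we obtain

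$$\|N_V\|\le\|N\|+d+\Lambda d/\sigma\le\sqrt{\alpha\sigma}\,\big(\sqrt{1-\kappa}+x\big).$$

Also $C\succeq C^2\succeq(1-x)I$, so $C(I-C)\succeq\frac{1-x}2E^TE$. As $Z^{*T}MV=\Theta C$, identity (5) gives

$$\begin{aligned}F^{\lambda,*}&\ge H(Z^*,V)+\tfrac12(1-x)\alpha\sigma\|E\|_F^2-\|N_V\|\,\|Z^*-Z\|_F\|E\|_F\\&\ge H(Z^*,V)-\tfrac q2\|Z^*-Z\|_F^2,\end{aligned}$$

where $q=(\sqrt{1-\kappa}+x)^2/(1-x)$. We have $(1-x)(1-q)\ge\kappa-4x$, so $1-q\ge(1-\eta)\kappa$.

Let $U^*=\Sigma^{-1/2}Z^*$. Expanding the quadratic part of $H(\cdot,V)$ around $Z$, we get

$$F^{\lambda,*}\ge f(U)+\langle\nabla f(U),U^*-U\rangle+\tfrac\mu2\|U^*-U\|_F^2+\lambda\|U^*\|_{1,2}.$$

Take $s=\min(1,t\mu)$ and $U'=U+s(U^*-U)$. By convexity of the penalty,

$$\tilde F_{t,U}(U')-F^\lambda(U)\le-s\big[F^\lambda(U)-F^{\lambda,*}\big]+\frac s2\Big(\frac st-\mu\Big)\|U^*-U\|_F^2.$$

The last term is non-positive, and dividing by $-t$ concludes. ∎

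### A.7 Proof of Corollary 6

Both $\delta$ and $\kappa$ are non-increasing in $\lambda$, so their final values are valid at every stage. Let $\epsilon_0=\delta^3/(128s_1)$. By Theorem 5 with $\eta=\frac12$, an optimality gap of at most $\epsilon_0$ is at least halved by $K$ steps.

Suppose that a stage ends with a gap of at most $\epsilon_0/2$, as is the case initially. The optimal value of that stage is $-\frac12\|Z^*\|_F^2\le-\delta^2/2$, so the objective at the iterate is negative. Thus

$$\|Z\|_*^2\le r\|Z\|_F^2\le2r\|M^TZ\|_*\le2rs_1\|Z\|_*.$$

It follows that $\lambda\|U\|_{1,2}\le\Lambda\|Z\|_*\le2rs_1^2$.

Passing to the next stage raises the objective by at most $2rs_1^2/J\le\epsilon_0/2$, and it does not lower the optimal value. So that stage starts with a gap of at most $\epsilon_0$ and ends with a gap of at most $\epsilon_0/2$. The result follows by induction, since $\epsilon_0\le\delta^2$. ∎

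### A.8 The case $s_{r+1}=0$

The proofs above use $\beta$ only as a positive upper bound on $\|M_2\|$, with the bound $(1+t)\beta$ for $M^{(t)}$. If $s_{r+1}=0$, apply them with a small $\beta>0$ and let $\beta\downarrow0$. For Theorem 5, first replace $\eta$ by any $\eta'\in(\eta,1)$, and let $\eta'\downarrow\eta$ at the end. So Theorems 4 and 5 and Corollary 6 hold in this case too.

## B Proofs for Section 5

### B.1 Preliminaries

Every matrix $M$ arises from some responses, namely $Y=X\Sigma^{-1/2}M$, so we construct $M$. Let $x_1,\dots,x_p$ be the columns of $\Sigma^{1/2}$. By duality,

$$1/\phi_X=\max_{\xi\in\{\pm1\}^p}|\Sigma^{-1/2}\xi|.$$

We fix a maximizer $\xi$ and keep the notation $\Lambda=\lambda/\phi_X$.

Let $e,e_\perp$ be orthonormal and $c\ge0$. The sum of squares and the product of the singular values of the two-column matrix $[a'e+be_\perp,\ ce_\perp]$ are $a'^2+b^2+c^2$ and $|a'|c$. So their difference is

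$$\sqrt{(|a'|-c)^2+b^2}\ \ge\ |b|.\tag{8}$$

### B.2 Proof of Theorem 7

*Construction.* For a set $S$ of $r$ indices, let $\xi^S$ be $\xi$ with the entries in $S$ set to zero. These vectors are not all equal, and their average over $S$ is $(1-r/p)\xi$. By strict convexity, for some $S$ the vector $g=\lambda\Sigma^{-1/2}\xi^S$ satisfies

$$|g|>(1-r/p)\Lambda.$$

Relabel the variables so that $S=\{1,\dots,r\}$. The unit vector $e_\perp=g/|g|$ is orthogonal to $x_1,\dots,x_r$. Replacing $\xi$ by $-\xi$ if needed, we assume that $e_\perp$ has a non-negative inner product with the $r$-th column of $\Sigma^{-1/2}$.

Let $\rho$ be large. Let $U^*$ have top block $\operatorname{diag}(\rho^{r-1},\dots,\rho,1)$ and zeros below. Let $\Gamma\in\mathbb R^{p,r}$ have top block $I_r$, and $i$-th row $(0,\dots,0,\xi_i)$ for $i>r$. Put $Z^*=\Sigma^{1/2}U^*$ and $G=\lambda\Sigma^{-1/2}\Gamma$, so that $G\in\partial h(Z^*)$. For $c\ge0$, define

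$$M_c=[Z^*+G,\ c\,e_\perp],\qquad F_c(Z)=\tfrac12\|Z\|_F^2-\|M_c^TZ\|_*+h(Z).$$

Since $Z^{*T}e_\perp=0$, the value $F_c(Z^*)=-\frac12\|Z^*\|_F^2$ does not depend on $c$. For $c=0$, the point $Z^*$ is a minimizer, because $[Z^*,0]$ solves the convex problem without the rank constraint.

For $c>\Lambda$, replace the last column $x_r$ of $Z^*$ by $(c-\Lambda)e_\perp$, and use the frame made of the coordinate vectors $1,\dots,r-1,r+1$. The resulting value of $H$ is at most

$$F_c(Z^*)+\tfrac12|x_r|^2-\tfrac12(c-\Lambda)^2.$$

So there is a largest $c^*$ for which $Z^*$ minimizes $F_{c^*}$, and $c^*\le\Lambda+|x_r|$ for all $\rho$. We take $M=M_{c^*}$.

*The instance is not regular.* Let $d(Z)$ be the distance from $Z$ to $Z^*\mathcal O_r$, and note that $|Z^Te_\perp|\le d(Z)$. Regularity would give $F_{c^*}(Z)-F_{c^*}(Z^*)\ge\mu'd(Z)^2$ for some $\mu'>0$. We claim that for some constant $C_0$,

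$$F_{c^*}(Z)-F_c(Z)\le C_0(c-c^*)\,d(Z)^2\quad\text{for all }Z\text{ and all }c\in[c^*,c^*+1].$$

Then $Z^*$ would minimize $F_c$ for some $c>c^*$, a contradiction.

To prove the claim, write

$$\|M_c^TZ\|_*=\operatorname{tr}\big(Z^TM_0M_0^TZ+c^2Z^Te_\perp e_\perp^TZ\big)^{1/2}.$$

By (4), $M_0^TZ^*$ has rank $r$. So for some $d_0>0$, the first matrix in the sum is uniformly positive definite on $\{d(Z)\le d_0\}$. The trace of the square root is Lipschitz on uniformly positive definite matrices, which proves the claim there. When $d(Z)>d_0$, the triangle inequality bounds the left-hand side by $(c-c^*)|Z^Te_\perp|\le(c-c^*)d(Z)^2/d_0$.

*The gap.* Write $M=[A,B]$, where $B$ holds the last two columns and is bounded as $\rho\to\infty$. The singular values of $A$ have orders $\rho^{r-1},\dots,\rho$. Let $\Pi_\rho$ be the projector onto the orthogonal complement of the range of $A$. Then

$$M=[A,\ \Pi_\rho B]\begin{pmatrix}I&A^\dagger B\\0&I\end{pmatrix},\qquad A^\dagger B=O(1/\rho).$$

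The projector $\Pi_\rho$ tends to the projector $\Pi$ onto $\{x_1,\dots,x_{r-1}\}^\perp$. So $s_r$ and $s_{r+1}$ differ by $o(1)$ from the singular values of $\Pi B$. If $r=1$, then $A$ is absent and $M=\Pi B$.

We have $\Pi e_\perp=e_\perp$. By our choice of sign, the first column of $B$ has inner product at least $|g|$ with $e_\perp$. By (8), $s_r-s_{r+1}\ge|g|-o(1)>(1-r/p)\Lambda$ for large $\rho$. Hence $\lambda_c>(1-r/p)\lambda$, and the singular values are distinct. ∎

### B.3 From rank one to rank $r$

**Lemma 10.** *Let $\Sigma=I_p$ and $M=\operatorname{diag}(D,M')$, where $D$ is diagonal of size $r-1$ with entries $d_i>\lambda+\|M'\|$. The solutions of Problem (1) are the matrices $\operatorname{diag}(D-\lambda I,W')$, where $W'$ solves the rank-one problem for $M'$.*

*Proof.* Let $m_i$ be the rows of $M$. Row-wise soft thresholding gives $-\Phi(V)=\sum_i\varphi(|V^Tm_i|^2)$, where $\varphi(t)=\frac12(\sqrt t-\lambda)_+^2$. This function is convex and $\frac12$-Lipschitz, and it vanishes at 0.

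Rotate $V$ so that its last column is $(0,v)$, with $r-1$ leading zeros. Let $\epsilon$ be the squared Frobenius norm of the lower block of the other columns. The squared norms of the first $r-1$ rows of $V$ lie in $[0,1]$ and sum to $r-1-\epsilon$. By convexity, the first $r-1$ terms of $-\Phi(V)$ sum to at most $\sum_i\varphi(d_i^2)-\epsilon\min_i\varphi(d_i^2)$.

The remaining terms exceed their value in the rank-one problem at $v$ by at most $\frac12\|M'\|^2\epsilon$. As $\varphi(d_i^2)>\frac12\|M'\|^2$, the frame $V$ is optimal exactly when $\epsilon=0$ and $v$ is optimal. ∎

### B.4 Proof of Theorem 8

*Construction for $r=1$.* Let $g=\lambda\Sigma^{-1/2}\xi$, so that $|g|=\Lambda$. We have $h(z)\ge|\langle g,z\rangle|$ for all $z$. On the cone $\mathcal P$ generated by the vectors $\xi_ix_i$, we have $h(z)=\langle g,z\rangle$. Flipping one sign of the maximizer $\xi$ shows that $\xi_i(\Sigma^{-1}\xi)_i\ge(\Sigma^{-1})_{ii}>0$. So $g$ is interior to $\mathcal P$.

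Let $x_j$ be a longest column. Averaging $|\sum_i\pm x_i|^2\ge p^2\phi_X^2$ over all signs gives $|x_j|\ge\sqrt p\,\phi_X$. Put $e=\xi_jx_j/|x_j|$ and write $g=ae+be_\perp$, with $e_\perp$ a unit vector orthogonal to $e$ and $b\ge0$. Then

$$a=\lambda/|x_j|\le\Lambda/\sqrt p,\qquad b\ge\Lambda\sqrt{1-1/p}>0.$$

The triangle inequality gives $h(z)\ge a|z|$ for all $z$. For any $\zeta>0$, set

$$c=\sqrt{\zeta(\zeta+a)},\qquad M=[\zeta e+g,\ c\,e_\perp].$$

By (8), $(s_1-s_2)^2=(\zeta+a-c)^2+b^2$. Hence $\lambda_c\ge\lambda\sqrt{1-1/p}$, and $\lambda_c\to\lambda$ as $\zeta\to0$.

*Uniqueness.* Let $z$ be a unit vector with $x:=\langle z,e\rangle\ge0$, and let $y=\langle z,e_\perp\rangle$. Using $x^2+y^2\le1$ and the two lower bounds on $h$,

$$\begin{aligned}|M^Tz|^2&=\zeta^2(x^2+y^2)+\zeta\big(2x\langle g,z\rangle+ay^2\big)+\langle g,z\rangle^2\\&\le(\zeta+h(z))^2-\zeta h(z)(1-x)^2.\end{aligned}$$

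Thus $|M^Tz|-h(z)\le\zeta$, with equality exactly at $z=e$. The objective at $\rho z$, for $\rho\ge0$, is $\frac12\rho^2-\rho(|M^Tz|-h(z))$. So its minimizers are $\pm\zeta e$, which give the same $W$, and $F^{\lambda,*}=-\zeta^2/2$.

*Degeneracy.* Let $v_\theta=(\cos\theta,\sin\theta)$ and

$$z_\theta=Mv_\theta-g=\big(\zeta-(\zeta+a)(1-\cos\theta)\big)e+\big(c\sin\theta-b(1-\cos\theta)\big)e_\perp.$$

For small $\theta>0$, this is a positive combination of $e$ and $g$. It is therefore interior to $\mathcal P$, where $\nabla h=g$. So $z_\theta=Z(v_\theta)$, and

$$\Phi(v_\theta)=-\tfrac12|z_\theta|^2=F^{\lambda,*}+\tfrac12bc\,\theta^3+O(\theta^4).$$

Moreover,

$$M^Tz_\theta=\big(c^2+bc\,\theta+O(\theta^2),\ \ c^2\theta-\tfrac12bc\,\theta^2+O(\theta^3)\big).$$

The next frame of alternating minimization is thus $v_{\theta'}$, with

$$\theta'=\theta-\frac{3b}{2c}\theta^2+O(\theta^3).\tag{9}$$

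Let $U_\theta=\Sigma^{-1/2}z_\theta$. From $\Phi(v_{\theta'})\le F^\lambda(U_\theta)\le\Phi(v_\theta)$, we get $F^\lambda(U_\theta)-F^{\lambda,*}\sim\frac12bc\,\theta^3$.

The function $F^\lambda$ is differentiable at $U_\theta$, with gradient $\Sigma^{1/2}(z_\theta-z_{\theta'})=O(\theta^2)$. Convexity of the penalty gives $\gamma_t(U_\theta)\le\frac12|\nabla F^\lambda(U_\theta)|^2=O(\theta^4)$ for all $t$.

By (9), the successive angles $\theta_j$ stay positive and decrease to 0, and $1/\theta_{j+1}-1/\theta_j\to3b/(2c)$. So $\theta_j\sim2c/(3bj)$, and the optimality gap has order $j^{-3}$.

*The case $\Sigma=I_p$.* Let $M'$ be the above example for the identity design in dimension $p-r+1$. Its gap is at least $b\ge\lambda\sqrt{p-r}$. Apply Lemma 10. The solution is unique, and $\lambda_c\ge b/\sqrt p\ge\lambda\sqrt{1-r/p}$.

At the points $\operatorname{diag}(D-\lambda I,U_\theta)$, the objective, its gradient and the iteration all split into blocks. The first block has zero gradient and does not move. So properties 2 and 3 carry over. ∎

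## C Proof of Theorem 9

We reduce from CLIQUE. Let $A$ be the adjacency matrix of a graph on $m$ vertices, and let $2\le K\le m$. By adding isolated vertices, we may assume that $m$ is large. The theorem of Motzkin and Straus (1965) implies that if there is no clique of size $K$, then

$$x^TAx\le\frac{K-2}{K-1}(\mathbf 1^Tx)^2\quad\text{for all }x\ge0.$$

*A hard problem on the sphere.* Define

$$Q=\frac1{4m}\Big(A-\frac{K-2}{K-1}\mathbf 1\mathbf 1^T\Big),\qquad B=\begin{pmatrix}0&\frac12\mathbf 1^T\\\frac12\mathbf 1&Q-\frac12I\end{pmatrix}.$$

We have $\|Q\|\le\frac14$ and $\|B\|\le m$. Let $\psi(z)=1+z^TBz-\|z\|_1$, and let $\psi^*$ be its maximum on the unit sphere.

Write a unit vector as $z=(1-\omega,x)$, where by symmetry we may assume $\omega\in[0,1]$. Then $|x|^2=\omega(2-\omega)$, so $\omega\le|x|^2\le\|x\|_1$. With $x^+$ and $x^-$ the positive and negative parts of $x$,

$$\psi(z)=x^TQx+\tfrac12\omega^2-\omega\|x\|_1-2(1-\omega)\|x^-\|_1\ \le\ x^TQx-\tfrac12\|x^-\|_1.$$

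If there is no clique of size $K$, then $x^TQx\le(x^+)^TQx^++2\|Q\||x^-|\le\frac12|x^-|$. So $\psi^*=0$, attained at $x=0$.

If there is such a clique, its normalized indicator $u$ satisfies $u^TQu=\frac1{4m(K-1)}\ge\frac1{4m^2}$. Taking $x=\rho u$ with $\rho=1/(8m^3)$ gives

$$\psi^*\ge\frac{\rho^2}{4m^2}-m\rho^3=\frac1{512m^8}.$$

*Embedding in SRRR.* For an identity design and $r=1$, we have $F^{\lambda,*}=-\frac12\operatorname{val}(Y)_+^2$, where

$$\operatorname{val}(Y):=\max_{|z|=1}\big(|Y^Tz|-\lambda\|z\|_1\big).$$

Fix an integer $\ell\ge\max(10,1/\varepsilon)$. Let $q=(2m)^\ell$, $\lambda=1/(q-1)$ and $Y'=I+\lambda B$. For unit $z$, we have $z^TY'z\le|Y'z|\le\frac12(1+|Y'z|^2)$. Therefore

$$0\le\operatorname{val}(Y')-(1-\lambda+\lambda\psi^*)\le\tfrac12\lambda^2m^2\le\frac\lambda{1024m^8}.\tag{10}$$

*The dense component.* Let $y\in\mathbb R^{q^2}$ be the column with all entries equal to $2/q$, and let $Y''=\operatorname{diag}(y,Y')$. We have $|y|=2$ and

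$$\operatorname{val}(y)=2-\lambda q=1-\lambda\le\operatorname{val}(Y').$$

For $z=(z',z'')$, the triangle inequality in $\mathbb R^2$ then gives

$$|Y''^Tz|=\big(|y^Tz'|^2+|Y'z''|^2\big)^{1/2}\le\operatorname{val}(Y')|z|+\lambda\|z\|_1.$$

So $\operatorname{val}(Y'')=\operatorname{val}(Y')$.

*The instance.* Take $X=I_p$ and $Y=\operatorname{diag}(3I_{r-1},Y'')$, where $p=q^2+m+r$. This instance is rational and of polynomial size. It has $s_1\le3$, $s_r=2$ and $s_{r+1}\le1+\lambda m\le\frac32$. For large $m$,

$$\frac\lambda{\lambda_c}\le\frac{\sqrt{q^2+m+r}}{q-1-m}=1+O\big(p^{-1/2+1/(2\ell)}\big)\le1+p^{-1/2+\varepsilon}.$$

By Lemma 10, the optimal value of Problem (1) is a known constant minus $\frac12\operatorname{val}(Y')^2$. By (10), the possible values of $\operatorname{val}(Y')$ with and without a clique lie on either side of a known interval of length

$$\frac\lambda{1024m^8}\ge\frac{m^2}{q^2}\ge\frac4p.$$

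All these values are at least $1-\lambda>\frac12$. So the optimal values in the two cases are separated by more than $2/p$, and an approximation within $1/p$ decides CLIQUE. ∎
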